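\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\T{\boldsymbol{\mathcal{T}}}
\def\A{\boldsymbol{\mathcal{A}}}
\def\Z{\boldsymbol{\mathcal{Z}}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\h{\mathbf{h}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\m{\mathbf{m}}
\def\bb{\mathbf{b}}
\def\bff{\mathbf{f}}
\def\bu{\mathbf{u}}
\def\I{\mathbf{I}}
\def\bC{\mathbf{C}}
\def\bH{\mathbf{H}}
\def\bL{\mathbf{L}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bS{\mathbf{S}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
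\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dist}{dist}

\title{Finite termination of adaptive tensor nuclear norm\\ minimization is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang and Jiang minimize the tensor nuclear norm under linear constraints by solving a sequence of semidefinite programs, each with one more point of the unit sphere than the last. Their algorithm either stops at an exact optimum or approaches the optimal value in the limit. We ask whether the data reveal which of the two will happen, and prove that they do not. There are fixed integers $n$ and $d$ such that termination is undecidable for rational instances with tensors of size $2\times n\times n$ and $d$ constraints. The result holds however ties in the subproblems are broken. It follows from a simulation theorem, which chooses the constraints so that the selected points follow a prescribed piecewise polynomial dynamical system. The same theorem determines the worst convergence exponent on a single instance. After $t$ iterations the error is $O(t^{-2/(n_1-1)})$, where $n_1$ is the first dimension, and no larger exponent is valid. A grid fixed in advance has the same exponent. We also show that the recovered tensors need not converge.
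\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns an algorithm for the problem
\begin{equation}
v^*:=\min_{\T\in\R^{n_1\times n_2\times n_3}}\ \{\|\T\|_*:\ \la\A_\ell,\T\ra=b_\ell,\ \ell=1,\dots,d\},\tag{TNN-Min}\label{tnn}
\end{equation}
where $\|\cdot\|_*$ is the tensor nuclear norm, $\A_1,\dots,\A_d$ are linearly independent, $\bb\neq\mathbf 0$ and $n_1\ge2$. It is the basic convex model for recovering a low-rank tensor from linear measurements.

The dual of \eqref{tnn} has one semidefinite constraint for each point of the unit sphere in $\R^{n_1}$. \citet{CZJ} give two ways of keeping only finitely many of them. The first fixes a covering of the sphere in advance. The second, which we call the \emph{adaptive algorithm}, repeatedly adds the point whose constraint is most violated. Their Theorem~6 offers two alternatives: the adaptive algorithm terminates with an exact solution, or it runs forever and its values tend to $v^*$. They give no rate, and they list better guarantees of finite convergence as a direction for further work.

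\emph{Can one tell from the data which alternative occurs?} There are reasons to expect so. By Theorem~2 of \citet{CZJ}, applied to an optimal tensor, some set of at most $n_1n_2n_3$ points makes the relaxation exact. For rational data, such a set and the value $v^*$ can be computed by quantifier elimination, and so can any given number of iterations. We show that the answer is nevertheless no, already when the sphere is a circle.

\subsection{Challenge, ideas and contributions}
\paragraph{Main challenges.}
We want the algorithm to carry out an arbitrary computation, and three things stand in the way. First, it never discards a point, so old points must not disturb the current step. Second, it converges. All violations tend to zero, and one finite instance has to steer infinitely many steps with vanishing forces. Third, the constraint at a point $\x$ bounds the norm of a matrix that is only \emph{linear} in $\x$. We also want the behavior to be forced, so we cannot use a convenient choice among optimal solutions.

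\paragraph{Sketch of the idea.}
A sphere point imposes a whole matrix inequality. The diagonal block that causes a point to be selected can therefore differ from the block that matters afterwards. We use one block as memory and one as a pointer. The memory block is active only at the selected point where a given polynomial, the potential, is smallest. It makes the relaxation solve an auxiliary linear program whose coefficients are polynomials in that point. The pointer block is then most violated in the direction of the solution of this linear program, so this direction is selected next. If the new point has smaller potential, it takes over the memory block. Two memory blocks, working on two arcs of the circle, hold two increasing counters, and these suffice for universal computation.

\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{A simulation theorem.} Theorem~\ref{thm:sim} turns a piecewise polynomial map into an instance of \eqref{tnn}. Under explicit separation conditions, each iteration of the adaptive algorithm applies this map.
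\item \emph{Undecidability of finite termination.} No algorithm decides whether the adaptive algorithm terminates, or whether it ever attains $v^*$ (Theorem~\ref{thm:undec}). This holds in a fixed format for every $n_1\ge2$.
\item \emph{The exact convergence exponent.} The error is always $O(t^{-2/(n_1-1)})$, and single instances have exponents arbitrarily close to $2/(n_1-1)$ (Proposition~\ref{prop:upper} and Theorem~\ref{thm:rate}). For $n_1\ge3$, the recovered tensors of these instances do not converge.
\end{enumerate}

\subsection{Related literature}
\emph{Exchange and cutting-plane methods.}
The fixed covering used by \citet{CZJ} comes from \citet{He}. Their adaptive algorithm is an exchange method in the tradition of \citet{Kelley} and \citet{BF}. General iteration bounds for such methods rest on packing arguments \citep[see, e.g.,][]{MB}, and Proposition~\ref{prop:upper} is a routine bound of this kind. Other rates are known under extra hypotheses. \citet{OC} treat strongly convex objectives. \citet{FGW} prove eventual linear convergence under a nondegeneracy condition, for a variant that adds all violated local maximizers. The slow examples for cutting planes in \citet[Section~3.3.2]{Nesterov} and \citet{ZSV} exploit a large dimension. In Theorem~\ref{thm:rate} the instance stays fixed as $t\to\infty$. For the Frank--Wolfe method, nonconvergent iterates were constructed by \citet{BCP}.

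\emph{Computation by optimization algorithms and dynamical systems.}
The closest results in spirit are those of \citet{DS} and \citet{FS}, who encode NP-hard and PSPACE-complete problems in the path of the simplex method. That path is finite, so questions about it are decidable. Low-dimensional piecewise affine maps can simulate Turing machines \citep{KCG}. We use the arithmetic model of \citet{Conway}, which is built on the register machines of \citet{Minsky}. Two further tools are standard: exact penalties, and the representation of polynomials by Schur complements of linear pencils \citep[see, e.g.,][]{HMV}. We know of no earlier undecidability result for an exchange method in convex optimization.

\subsection{Organization and notation}
Section~\ref{sec:embed} recalls the algorithm and shows which semi-infinite programs it can be made to solve. Section~\ref{sec:sim} proves the simulation theorem. Sections~\ref{sec:undec} and~\ref{sec:rate} apply it to termination and to rates, and Section~\ref{sec:concl} states what remains open. Deferred proofs are in the appendix.

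We write $\B$ for the unit sphere of $\R^{n_1}$, $[k]=\{1,\dots,k\}$ and $\pm\Upsilon=\Upsilon\cup(-\Upsilon)$. The spectral norm is $\|\cdot\|_\sigma$. The \emph{violation} of a symmetric matrix is $\viol\bH=-\lambda_{\min}(\bH)$. The matrix
\[
\bC(\x)=\begin{bmatrix}0&\x^\top\\ \x&\mathbf 0\end{bmatrix}
\]
has eigenvalues $\pm\|\x\|$ and $0$. The symbols $\gtrsim$ and $\asymp$ hide positive constants.

\section{Semi-infinite programs as tensor problems}\label{sec:embed}

\subsection{The adaptive algorithm}
For a tensor $\Z$ with slices $\mathbf Z_1,\dots,\mathbf Z_{n_1}$, let $\Z(\x)=\sum_ix_i\mathbf Z_i$. The norm $\|\Z\|_\sigma=\max_{\x\in\B}\|\Z(\x)\|_\sigma$ is dual to the nuclear norm. Put $\Z_{\bm\lambda}=\sum_\ell\lambda_\ell\A_\ell$. For $\Upsilon\subseteq\B$, consider
\begin{equation}
v(\Upsilon):=\max_{\bm\lambda}\{\bb^\top\bm\lambda:\ \|\Z_{\bm\lambda}(\x)\|_\sigma\le1\ \ \forall\,\x\in\Upsilon\},\tag{D$_\Upsilon$}\label{dual}
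\end{equation}
and, when $\Upsilon$ is finite,
\begin{equation}
\min_{\T,\bm\Gamma}\Big\{\sum_{\x\in\Upsilon}\|\bm\Gamma(\x)\|_*:\ \T=\sum_{\x\in\Upsilon}\x\otimes\bm\Gamma(\x),\ \ \la\A_\ell,\T\ra=b_\ell\ \ \forall\,\ell\Big\}.\tag{P$_\Upsilon$}\label{primal}
\end{equation}
These are the discretized programs of \citet{CZJ}, with the semidefinite blocks written as matrix norms. They prove that $v(\B)=v^*$. They also prove that, for finite $\Upsilon$ spanning $\R^{n_1}$, both programs attain the value $v(\Upsilon)$ (their Propositions~1 and~2 and Theorem~4).

The adaptive algorithm starts from a basis $\Upsilon_0\subset\B$ of $\R^{n_1}$. Iteration $t=0,1,\dots$ is as follows.
\begin{enumerate}[label=\arabic*.]
\item Find an optimal solution $\bm\lambda_t$ of \eqref{dual} with $\Upsilon=\Upsilon_t$.
\item If $\Upsilon_t$ contains a maximizer of $\|\Z_{\bm\lambda_t}(\x)\|_\sigma$ over $\B$, terminate.
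\item Otherwise choose a maximizer $\x_t$ and set $\Upsilon_{t+1}=\Upsilon_t\cup\{\x_t\}$.
\end{enumerate}
Let $v_t=v(\Upsilon_t)$, and let the \emph{recovered tensor} $\T_t$ be any optimal tensor of \eqref{primal} with $\Upsilon=\Upsilon_t$. Then $v^*\le\|\T_t\|_*\le v_t$. We call a run \emph{forced} if, in every iteration that does not terminate, $\bm\lambda_t$ is unique and $\x_t$ is unique up to sign.

\begin{remark}
The original algorithm picks a maximizer first and then tests whether it lies in $\Upsilon_t$. Since $\x$ and $-\x$ always tie, a convention is needed, and we let it prefer points of $\Upsilon_t$. Some constraint is active at $\bm\lambda_t$, so the test in Step~2 is equivalent to $\|\Z_{\bm\lambda_t}\|_\sigma\le1$. Our statements about $v_t$ and $\T_t$ do not depend on this convention.
\end{remark}

\subsection{Two representation lemmas}
Let $\Pi\subset\R^{d-1}$ be a polytope and let $\bff\in\R^{d-1}$. Let $\bL(\x,\z)$ be a symmetric block diagonal matrix that is affine in $\x$ for fixed $\z$ and affine in $\z$ for fixed $\x$. Assume that the inequalities defining $\Pi$ are among its $1\times1$ blocks. Consider
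\begin{equation}
\min_{\z}\{\bff^\top\z:\ \bL(\x,\z)\succeq\mathbf 0\ \ \forall\,\x\in\pm\Upsilon\}.\tag{S$_\Upsilon$}\label{sip}
\end{equation}
The first lemma reproduces both the solutions and the violations of this program. It is proved in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
Suppose that some $\z^\circ$ satisfies $\bL(\x,\z^\circ)\succ\mathbf 0$ for all $\x\in\B$. Then there are $\gamma,W>0$ and an instance of \eqref{tnn}, with $\bm\lambda=(\lambda_0,\z)$ and $\bb=(W,-\bff)$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every nonempty $\Upsilon\subseteq\B$, the optimal solutions of \eqref{dual} are the vectors $(1,\z)$ with $\z$ optimal for \eqref{sip}.
\item The matrix $\Z_{\bm\lambda}(\x)$ is block diagonal. One block is $\lambda_0\bC(\x)$. Each block $\bH$ of $\bL$ gives one more block $\Z^{\bH}_{\bm\lambda}(\x)$, which involves only $\lambda_0$ and the variables of $\bH$. For $\z\in\Pi$ and $\x\in\B$,
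\[
\|\Z^{\bH}_{(1,\z)}(\x)\|_\sigma=1+\gamma\max\{\viol\bH(\x,\z),\ \viol\bH(-\x,\z)\}.
\]
\end{enumerate}
The dimensions $n_2=n_3$ depend only on $n_1$ and the size of $\bL$. Rational data give a rational instance, which can be computed from them.
\end{lemma}

The second lemma allows arbitrary polynomials in the part of $\bL$ that does not involve $\z$. This would be impossible on a ball, because a Schur complement is concave in $\x$. It is possible on the sphere. The proof is in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $\bP(\x)$ be a symmetric $2\times2$ matrix of polynomials. There are constant matrices $\bP_0,\mathbf B$ and a symmetric affine matrix $\bQ(\x)$ such that, for all $\x\in\B$,
\[
\bQ(\x)\succ\mathbf 0\qquad\text{and}\qquad \bP(\x)=\bP_0-\mathbf B^\top\bQ(\x)^{-1}\mathbf B .
\]
Their sizes depend only on $n_1$ and a bound on the degree. If $\bP$ is rational, they are rational and computable.
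\end{lemma}

For a symmetric $2\times2$ matrix $\mathbf G$, we may therefore replace
\begin{equation}\label{eq:lift}
\bP(\x)+\mathbf G\qquad\text{by}\qquad\begin{bmatrix}\bP_0+\mathbf G&\mathbf B^\top\\ \mathbf B&\bQ(\x)\end{bmatrix}.
\end{equation}
On $\B$, one of these matrices is positive (semi)definite exactly when the other is. Applying this to $\mathbf G+\delta\I$ shows that, if the first has violation at most $\delta\ge0$, then so does the second.

The following objects appear in the proof of Lemma~\ref{lem:poly} and in the next section. For a degree bound $D$, let $\mathbb V=\bigoplus_{i=0}^D(\R^{n_1})^{\otimes i}$, and let $\mathbf 1=(1,\mathbf 0,\dots,\mathbf 0)\in\mathbb V$. Define the nilpotent shift
\[
\bS(\x)(\xi_0,\dots,\xi_D)=(0,\ \x\otimes\xi_0,\ \dots,\ \x\otimes\xi_{D-1}).
\]
For $\x\in\B$ we have $\|(\I-\bS(\x))^{-1}\|_\sigma\le D+1$. The vector
\begin{equation}\label{eq:mon}
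\m(\x):=(\I-\bS(\x))^{-1}\mathbf 1=(1,\x,\dots,\x^{\otimes D})
\end{equation}
contains every monomial of degree at most $D$.

\section{A simulation theorem}\label{sec:sim}

We first describe the systems to be simulated. A state consists of $k$ points of the sphere, called heads.

\begin{definition}[Machine]\label{def:machine}
A \emph{machine} with $k$ heads and $J$ branches consists of
\begin{itemize}
\item polynomials $\rho_1,\dots,\rho_k$ with $0\le\rho_r\le1$ on $\B$, the \emph{potentials};
\item polynomials $q_1,\dots,q_J$ on $(\R^{n_1})^k$, the \emph{scores};
\item polynomial maps $\phi_1,\dots,\phi_J:(\R^{n_1})^k\to\R^{n_1}$ with $\|\phi_j\|\le1$ on $\B^k$, the \emph{moves};
\item an \emph{exit point} $\x^\sharp\in\B$, an integer $p\ge1$ and a number $R\ge1$.\hfill$\triangleleft$
\end{itemize}
\end{definition}

\begin{definition}[State]\label{def:state}
A finite set $\Upsilon\subset\B$ spanning $\R^{n_1}$ is in \emph{state} $\h=(\h_1,\dots,\h_k)\in(\pm\Upsilon)^k$ with \emph{branch} $j$ if the following hold.
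\begin{enumerate}[label=(S\arabic*)]
\item For all $r,r'\in[k]$ we have $0<\rho_r(\h_r)\le R\rho_{r'}(\h_{r'})$, and
\[
\rho_r(\x)-\rho_r(\h_r)>\rho_r(\x)^{2p}\qquad\forall\,\x\in\pm\Upsilon\setminus\{\h_r\}.
\]
\item For all $i\neq j$ we have $q_j(\h)-q_i(\h)>2\kappa(\h)$, where $\kappa(\h):=\rho_1(\h_1)^p$.
\item The number $\Delta:=\|\phi_j(\h)\|-\max_{\x\in\pm\Upsilon}\x^\top\phi_j(\h)$ exceeds $\max_r\rho_r(\h_r)$.
\item For all $\x\in\Upsilon$ we have $|\x^\top\x^\sharp|\le9/10$.
\end{enumerate}
The \emph{next point} is then $\x^+=\phi_j(\h)/\|\phi_j(\h)\|$.\hfill$\triangleleft$
\end{definition}

Thus each head minimizes its potential, and the branch maximizes the score. Since
\begin{equation}\label{eq:Delta}
\Delta=\tfrac12\|\phi_j(\h)\|\,\dist(\x^+,\pm\Upsilon)^2,
\end{equation}
condition (S3) says that the next point is not too close to the old ones.

\begin{theorem}\label{thm:sim}
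For every machine there is an instance of \eqref{tnn} with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\x^\sharp\in\pm\Upsilon$, then every optimal solution of \eqref{dual} has $\|\Z_{\bm\lambda}\|_\sigma\le1$, and $v(\Upsilon)=v^*$.
\item If $\Upsilon$ is in state $\h$ with branch $j$, then \eqref{dual} has a unique optimal solution $\bm\lambda$. The maximum of $\|\Z_{\bm\lambda}(\x)\|_\sigma$ over $\B$ exceeds $1$ and is attained exactly at $\pm\x^+$. Moreover,
\[
\frac12\sum_r\rho_r(\h_r)\le v(\Upsilon)-v^*\le\sum_r\rho_r(\h_r).
\]
\end{enumerate}
The numbers $n_2=n_3$ and $d$ depend only on $n_1,k,J,p$ and a bound on the degrees. A rational machine gives a rational instance, which can be computed from it.
\end{theorem}

\begin{proof}
We build a program \eqref{sip} and apply Lemma~\ref{lem:embed}.

\textbf{Variables.} Let $D$ bound the degrees of $\kappa$, the scores and the moves. The vector $\z$ consists of
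\begin{itemize}
\item numbers $y_1,\dots,y_k\in[-2,2]$;
\item a vector $\bm\mu_0=(c_0,c_1,\dots,c_J)$, with $c_0\in[0,1]$ and $(c_1,\dots,c_J)$ in the probability simplex;
\item vectors $\bm\mu_r\in\mathbb V^{\otimes r}\otimes\R^{J+1}$ for $r\in[k]$, with entries in $[-1,1]$.
\end{itemize}
We eliminate $c_J$, so that these ranges define a full-dimensional polytope $\Pi$. Define the residuals
\[
\mathbf E_r(\x,\z)=\big((\I-\bS(\x))\otimes\I\big)\bm\mu_r-\mathbf 1\otimes\bm\mu_{r-1},\qquad r\in[k].
\]
They are affine in each of $\x$ and $\z$. By \eqref{eq:mon},
\begin{equation}\label{eq:res}
\bm\mu_r-\m(\x)\otimes\bm\mu_{r-1}=\big((\I-\bS(\x))^{-1}\otimes\I\big)\mathbf E_r(\x,\z).
\end{equation}
If $\mathbf E_r(\h_r,\z)=\mathbf 0$ for all $r$, then $\bm\mu_k=\m(\h_k)\otimes\dots\otimes\m(\h_1)\otimes\bm\mu_0$. Hence there are fixed linear functions $g$ and $\w$ of $\bm\mu_k$ such that, for every $\h$, vanishing residuals imply
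\begin{equation}\label{eq:gw}
g=c_0\kappa(\h)+\sum_{i=1}^Jc_iq_i(\h),\qquad \w=\sum_{i=1}^Jc_i\phi_i(\h).
\end{equation}
In general, let $\epsilon=\max_r\|\mathbf E_r(\h_r,\z)\|_\infty$. By \eqref{eq:res}, both equations in \eqref{eq:gw} hold up to an error of norm at most $C\epsilon$, for all $\h\in\B^k$. Here $C$ is an explicit constant that depends only on the machine. Fix $\Lambda>2kCR^{2p}$. Then fix $M$ so large that
\[
\psi_r(\x,\z):=M+g-\Lambda\|\mathbf E_r(\x,\z)\|_\infty\ge2\qquad\text{on }\B\times\Pi .
\]

\textbf{Constraints.} Let $\chi(\x)=10(1-\x^\top\x^\sharp)$, which is nonnegative on $\B$. We minimize $\sum_ry_r$ subject to $\z\in\Pi$ and
\begin{gather}
\begin{bmatrix}y_r+\rho_r(\x)&\rho_r(\x)^p\\ \rho_r(\x)^p&M+g\pm\Lambda\,[\mathbf E_r(\x,\z)]_i\end{bmatrix}\succeq\mathbf 0\quad\text{for all $r$, all $i$ and both signs},\label{c:mem}\\
1-c_0-\w^\top\x\ge0,\label{c:ptr}\\
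y_r+\chi(\x)\ge0\quad\text{for all $r$},\qquad\tfrac12\big((1-c_0+\chi(\x))\I+\bC(\w)\big)\succeq\mathbf 0.\label{c:exit}
\end{gather}
These are the memory, pointer and exit constraints. On $\B\times\Pi$, the memory constraints say that
\begin{equation}\label{eq:mem}
y_r\ge-\rho_r(\x)+\frac{\rho_r(\x)^{2p}}{\psi_r(\x,\z)}.
\end{equation}
The right side lies in $[-\rho_r(\x),-\rho_r(\x)/2]$. After the replacement \eqref{eq:lift} in \eqref{c:mem}, all blocks are affine in each of $\x$ and $\z$. They are positive definite on $\B$ when $y_r=1$, $c_0=1/2$, $c_1=\dots=c_J$ and $\bm\mu_r=\mathbf 0$ for $r\ge1$. Lemma~\ref{lem:embed} now gives the instance, with the stated size and computability.

\textbf{Proof of (i).} At $\x^\sharp$ the exit constraints give $y_r\ge0$ and $c_0+\|\w\|\le1$. These inequalities imply \eqref{c:mem}--\eqref{c:exit} on all of $\B$, which proves (i). They are satisfied by $y_r=0$, $c_0=0$ and $\bm\mu_k=\mathbf 0$. Hence the optimal value of \eqref{sip} for $\Upsilon=\B$ is $0$, and $v^*=W$.

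\textbf{Proof of (ii): the optimal solution.} Ignore the exit constraints for the moment. By (S1), inequality \eqref{eq:mem} at $\h_r$ implies its strict form at every other point of $\pm\Upsilon$. Put $\omega_r=\rho_r(\h_r)^{2p}$. An optimal solution thus has $y_r=-\rho_r(\h_r)+\omega_r/\psi_r(\h_r,\z)$, and its other variables minimize
\[
F(\z)=\sum_r\frac{\omega_r}{\psi_r(\h_r,\z)}
\]
over $\Pi$, subject to \eqref{c:ptr} on $\pm\Upsilon$.

Given a feasible $\z$, define $\z'$ by keeping $c_1,\dots,c_J$, setting
\begin{equation}\label{eq:c0}
c_0'=1-\max_{\x\in\pm\Upsilon}\x^\top\sum_{i=1}^Jc_i\phi_i(\h)\in[0,1],
\end{equation}
and setting $\bm\mu_r'=\m(\h_r)\otimes\bm\mu_{r-1}'$ for $r\in[k]$. Then $\z'$ is feasible and its residuals at $\h$ vanish. Let $g'$ be its value of $g$, and let $\psi'=M+g'$.

The pointer constraint for $\z$ gives $c_0\le c_0'+C\epsilon$. Since $0<\kappa(\h)\le1$, it follows that $g\le g'+2C\epsilon$. So $\psi'-\psi_r(\h_r,\z)\ge-2C\epsilon$ for every $r$, and this difference is at least $(\Lambda-2C)\epsilon$ for some $r$. By convexity of $s\mapsto1/s$,
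\[
F(\z)-F(\z')\ge\frac1{\psi'^2}\sum_r\omega_r\big(\psi'-\psi_r(\h_r,\z)\big)\ge\frac{\epsilon}{\psi'^2}\Big(\Lambda\min_r\omega_r-2kC\max_r\omega_r\Big).
\]
The last bracket is positive by (S1) and the choice of $\Lambda$. Every minimizer therefore has $\epsilon=0$.

When $\epsilon=0$, minimizing $F$ means maximizing the function $g$ in \eqref{eq:gw}. As $\kappa(\h)>0$, this forces $c_0$ to equal \eqref{eq:c0}. Now compare $(c_1,\dots,c_J)$ with the $j$th vertex of the simplex. The two vectors $\w$ differ by at most $2(1-c_j)$, so leaving the vertex gains at most $2(1-c_j)\kappa(\h)$ in the first term of $g$. By (S2), it loses strictly more in the second term if $c_j<1$. Hence the minimizer is unique, and it satisfies
\begin{equation}\label{eq:sol}
\w=\phi_j(\h),\qquad c_0=1-\max_{\x\in\pm\Upsilon}\w^\top\x,\qquad-\rho_r(\h_r)<y_r\le-\tfrac12\rho_r(\h_r).
\end{equation}
By (S4), $\chi\ge1$ on $\pm\Upsilon$, so this point also satisfies the exit constraints there. It is thus the unique solution of \eqref{sip}. The bounds on $v(\Upsilon)-v^*=-\sum_ry_r$ follow from \eqref{eq:sol}.

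\textbf{Proof of (ii): the most violated point.} At \eqref{eq:sol}, the violation of \eqref{c:ptr} has maximum $c_0+\|\w\|-1=\Delta>0$ over $\B$, attained only at $\x^+$. The blocks \eqref{c:mem} and the scalar blocks in \eqref{c:exit} are positive semidefinite when $y_r$ is replaced by $0$. Their violation is therefore at most $-y_r<\rho_r(\h_r)<\Delta$, and this remains true after \eqref{eq:lift}. The last block in \eqref{c:exit} has violation at most $\Delta/2$. Lemma~\ref{lem:embed}(ii) completes the proof.
\end{proof}

A gap in the value $v(\Upsilon)$ does not by itself show that the recovered tensor is suboptimal, since that tensor might have a cheaper decomposition. The next proposition, proved in Appendix~\ref{app:primal}, shows that it is suboptimal here.

\begin{proposition}\label{prop:primal}
In the situation of Theorem~\ref{thm:sim}(ii), every optimal tensor $\T$ of \eqref{primal} satisfies $\|\T\|_*-v^*\ge\frac12\sum_r\rho_r(\h_r)$. For each $r$, a subtensor of $\T$ in a fixed position has the form $\h_r\otimes\mathbf G_r$, where $\|\mathbf G_r\|_F$ is bounded below by a positive constant of the instance.
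\end{proposition}

\section{Undecidability of finite termination}\label{sec:undec}

\begin{theorem}\label{thm:undec}
There are integers $n$ and $d$ with the following property. For every $n_1\ge2$, it is undecidable whether the adaptive algorithm, started from the standard basis, terminates on a given rational instance of \eqref{tnn} of size $n_1\times n\times n$ with $d$ constraints. It is also undecidable whether $v_t=v^*$ for some $t$. Both statements hold even if the run is promised to be forced.
\end{theorem}

\subsection{Computing with two increasing counters}
A FRACTRAN program is a finite list of positive fractions. A step multiplies the current positive integer by the first fraction for which the product is an integer. The program halts if there is none. \citet{Conway} shows that such programs simulate register machines. Since there is a universal register machine \citep{Minsky}, there is a program for which the set of starting integers that lead to halting is undecidable. We fix such a program.

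Let $P$ be the product of its denominators. Which fraction applies to $N$ depends only on which denominators divide $N$, and hence only on $N\bmod P$. Multiply every fraction, and the starting integer, by a fixed prime larger than $2P$. This does not change which fractions are applied. Now the starting integer $N_0$ is at least $P$, and each residue $i\in\{0,\dots,P-1\}$ is either halting or has a multiplier $a_i\ge2$.

A head can never return to an earlier position, so we compute residues with a second counter that also only grows. Start from $(N,Y)=(N_0,Y_0)$, where $Y_0=P\lfloor N_0/P\rfloor$. In each step let $i=\min\{N-Y,P\}$, and apply the rule
\begin{equation}\label{eq:rule}
\begin{cases}
Y\leftarrow Y+P&\text{if }i=P,\\
N\leftarrow a_iN&\text{if $i<P$ is not halting},\\
\text{halt}&\text{if $i<P$ is halting}.
\end{cases}
\end{equation}
The counter $Y$ stays a multiple of $P$, so $i=N\bmod P$ whenever $i<P$. Thus \eqref{eq:rule} halts exactly when the program does. Just before a multiplication we have $N<Y+P\le2Y$. Hence, throughout the run,
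\begin{equation}\label{eq:comp}
P\le Y\le N\le2Y\max_ia_i .
\end{equation}

\subsection{Placing the counters on the circle}
\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $n_1=2$ first. Take the two orthonormal frames
\[
\bu_1=\tfrac1{25}(24,7),\quad\bu_1'=\tfrac1{25}(7,-24),\qquad\bu_2=\tfrac1{25}(7,24),\quad\bu_2'=\tfrac1{25}(-24,7).
\]
Put $s_1=7N_0/24$ and $s_2=7Y_0/24$. Let $\h_r(\nu)$ be the unit vector in the direction of $\nu\bu_r+s_r\bu_r'$. We encode $(N,Y)$ by the heads $\h=(\h_1(N),\h_2(Y))$. The initial heads are $\e_1$ and $\e_2$. As its counter grows, head $r$ moves monotonically along the arc from $\e_r$ towards $\bu_r$. This arc is shorter than $17^\circ$. The other arc, and the antipodes of both arcs, are more than $57^\circ$ away from $\bu_r$.

Write $\alpha_r=\bu_r^\top\h_r$ and $\beta_r=\bu_r'^\top\h_r$, so that $N=s_1\alpha_1/\beta_1$ and $Y=s_2\alpha_2/\beta_2$. Define a machine with two heads, branches $0,\dots,P$, exit point $\x^\sharp=\frac15(-3,4)$, $p=1$, and
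\begin{align*}
\rho_r(\x)&=\theta\,(1-\bu_r^\top\x)^3,\\
q_i&=2i\,(s_1\alpha_1\beta_2-s_2\alpha_2\beta_1)-i^2\beta_1\beta_2,\\
\phi_i&=\begin{cases}
\frac15\big((\alpha_2+P\beta_2/s_2)\bu_2+\beta_2\bu_2'\big)&\text{if }i=P,\\
\alpha_1\bu_1+(\beta_1/a_i)\bu_1'&\text{if $i<P$ is not halting},\\
\x^\sharp&\text{if $i<P$ is halting}.
\end{cases}
\end{align*}
The numbers $\theta\in(0,1/8]$ and $R$ are chosen below. Since $P/s_2\le24/7$, all moves have norm at most $1$. At the heads above they have norm at least $1/5$, and their directions are $\h_2(Y+P)$, $\h_1(a_iN)$ and $\x^\sharp$, respectively.

Suppose that $\Upsilon$ consists, up to signs, of all head positions from the start of \eqref{eq:rule} to its current pair $(N,Y)$. We claim that $\Upsilon$ is in state $\h$ with branch $\min\{N-Y,P\}$. The implied constants below are explicit functions of $N_0$ and the program, and they do not depend on $\theta$.

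\emph{(S1).} On the range of counter $r$,
\[
\rho_r(\h_r(\nu))=\theta\big(1-(1+s_r^2/\nu^2)^{-1/2}\big)^3\asymp\theta\nu^{-6},\qquad-\frac{d}{d\nu}\rho_r(\h_r(\nu))\asymp\theta\nu^{-7}.
\]
By \eqref{eq:comp}, both heads have potential $\asymp\theta N^{-6}$, which gives $R$. An earlier position $\x=\h_r(\nu)$ has a counter value smaller by at least $1$. So $\rho_r(\x)-\rho_r(\h_r)\gtrsim\theta\nu^{-7}$, whereas $\rho_r(\x)^2\asymp\theta^2\nu^{-12}$. For a point of $\pm\Upsilon$ outside arc $r$, the difference is $\gtrsim\theta$ and the square is at most $64\theta^2$.

\emph{(S2).} We have $q_i(\h)=\beta_1\beta_2\big((N-Y)^2-(N-Y-i)^2\big)$. So the branch $\min\{N-Y,P\}$ wins by at least $\beta_1\beta_2\gtrsim N^{-2}$, whereas $\kappa(\h)\asymp\theta N^{-6}$.

\emph{(S3).} The next point is either $\x^\sharp$, or it lies beyond all earlier points of its arc, with a counter value larger by at least $1$. Its distance from $\pm\Upsilon$ is thus $\gtrsim N^{-2}$. By \eqref{eq:Delta}, $\Delta\gtrsim N^{-4}$.

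\emph{(S4).} On both arcs, $|\x^\top\x^\sharp|\le4/5$.

All four conditions therefore hold at every step for one sufficiently small rational $\theta$. Both $\theta$ and a rational $R$ can be computed from $N_0$ without running the program. This proves the claim.

Apply Theorem~\ref{thm:sim} to this machine. It has $P+1$ branches and degrees at most $3$, so $n:=n_2=n_3$ and $d$ do not depend on $N_0$. By induction and Theorem~\ref{thm:sim}(ii), the run from $\{\e_1,\e_2\}$ is forced, and each iteration performs one step of \eqref{eq:rule}. If the program halts, then $\pm\x^\sharp$ is selected. By Theorem~\ref{thm:sim}(i), the next iteration terminates with value $v^*$. If the program does not halt, then the algorithm does not terminate, and $v_t>v^*$ for all $t$.

For $n_1>2$, append zero slices to every $\A_\ell$. The points $\e_3,\dots,\e_{n_1}$ then impose no constraint, and all maximizers lie in the plane of $\e_1$ and $\e_2$. The run is unchanged.
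\end{proof}

\begin{remark}
It follows that the length of a terminating run is not bounded by any computable function of the input size. Otherwise one could decide halting by running \eqref{eq:rule} for that many steps. Yet on all these instances, adding the single point $\frac15(-3,4)$ makes the relaxation exact. So small exact supports do not by themselves imply any guarantee of finite termination.
\end{remark}

\section{The convergence rate on a single instance}\label{sec:rate}

We now turn to runs that do not terminate. Let $m=n_1-1$ be the dimension of the sphere. A grid of $t$ points fixed in advance has relative error $O(t^{-2/m})$ \citep[Example~1 and Theorem~3]{CZJ}. A packing argument, given in Appendix~\ref{app:upper}, shows that the adaptive algorithm does at least as well.

\begin{proposition}\label{prop:upper}
On every instance, $1-v^*/v_t\le C_m\,t^{-2/m}$ for $t\ge1$, where $C_m$ depends only on $m$.
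\end{proposition}

One might hope that on each fixed instance the selected points eventually concentrate near a finite support, and that convergence then accelerates. The next theorem rules this out. Its proof, in Appendix~\ref{app:rate}, uses one head that sweeps a piece of a hypersurface while approaching it very slowly.

\begin{theorem}\label{thm:rate}
Let $n_1\ge2$ and let $K\ge2$ be an integer. There is an instance of \eqref{tnn} on which the run from the standard basis is forced and infinite, and
\[
\|\T_t\|_*-v^*\ \asymp\ v_t-v^*\ \asymp\ (t+1)^{-2K/(mK-1)}.
\]
If $n_1\ge3$, the sequence $\T_t$ does not converge. These statements hold for every choice of the recovered tensors.
\end{theorem}

As $K\to\infty$, the exponent tends to $2/m$. Hence the exponent in Proposition~\ref{prop:upper} cannot be increased, even if the constant may depend on the instance and ties are broken in the best possible way.

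\section{Conclusion}\label{sec:concl}
With general linear constraints, the adaptive algorithm for tensor nuclear norm minimization can carry out any computation. Its termination is undecidable, and its worst convergence exponent is that of a fixed grid.

Our results concern exact solutions of the subproblems, and our instances are large and degenerate. They do not conflict with the good numerical performance reported by \citet{CZJ}. They show that stronger guarantees need further hypotheses or a modified algorithm. The construction ties entries of $\Z$ together through the tensors $\A_\ell$, which entrywise observations cannot do directly. We do not know whether termination is decidable for tensor completion, or for evaluating the norm of a given tensor.

\appendix
\section{Proofs of Lemmas, Propositions and Theorems}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
\begin{proof}
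Choose $\gamma>0$ with $\gamma\|\bL(\x,\z)\|_\sigma\le1$ on $\B\times\Pi$. Choose $\beta>0$ with $\bL(\x,\z^\circ)\succeq\beta\I$ on $\B$. Since $\z^\circ\in\Pi$, we have $\beta\gamma\le1$. Choose $B\ge\max_\Pi|\bff^\top\z|$ and $W>2B/(\beta\gamma)$. For rational data, rational values of these constants can be found by quantifier elimination.

Homogenize each block $\bH$ in $\z$, and write $\bH(\x;\bm\lambda)=\bH_0(\bm\lambda)+\bH_1(\x;\bm\lambda)$, with $\bH_0$ linear and $\bH_1$ bilinear. Set
\[
\Z^{\bH}_{\bm\lambda}(\x)=\bC(\x)\otimes\big(\lambda_0\I-\gamma\bH_0(\bm\lambda)\big)-\gamma\,\I\otimes\bH_1(\x;\bm\lambda).
\]
Let $\Z_{\bm\lambda}(\x)$ be the direct sum of these blocks and $\lambda_0\bC(\x)$. It is bilinear in $(\bm\lambda,\x)$, so it defines the tensors $\A_\ell$.

For $\x\in\B$, diagonalize $\bC(\x)$. Then $\Z^{\bH}_{\bm\lambda}(\x)$ splits into the matrices $\lambda_0\I-\gamma\bH(\x;\bm\lambda)$ and $-(\lambda_0\I-\gamma\bH(-\x;\bm\lambda))$, together with copies of their average. Hence
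\begin{equation}\label{eq:norm}
\|\Z^{\bH}_{\bm\lambda}(\x)\|_\sigma=\max_{\pm}\|\lambda_0\I-\gamma\bH(\pm\x;\bm\lambda)\|_\sigma .
\end{equation}
For $\lambda_0=1$ and $\z\in\Pi$, the matrices on the right are positive semidefinite, which gives (ii). If $\Z_{\bm\lambda}=\mathbf 0$, then $\lambda_0=0$, and by \eqref{eq:norm} the linear parts of all inequalities of $\Pi$ vanish at $\z$. Since $\Pi$ is bounded, $\z=\mathbf 0$. So the $\A_\ell$ are linearly independent.

By \eqref{eq:norm}, a feasible point of \eqref{dual} satisfies $\lambda_0\le1$ and
\begin{equation}\label{eq:feas}
\bL(\x;\bm\lambda)\succeq-\frac{1-\lambda_0}{\gamma}\,\I\qquad\forall\,\x\in\pm\Upsilon .
\end{equation}
Together with (ii), this shows that $(1,\z)$ is feasible for \eqref{dual} exactly when $\z$ is feasible for \eqref{sip}.

It remains to exclude optimal solutions with $\lambda_0<1$. For a feasible point with $\lambda_0<1$, put $a=(1-\lambda_0)/(\beta\gamma)$, so that $0\le\lambda_0+a-1\le a$. By \eqref{eq:feas}, the point $\z'=(\z+a\z^\circ)/(\lambda_0+a)$ is feasible for \eqref{sip}. In particular it lies in $\Pi$. Therefore
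\[
W\lambda_0-\bff^\top\z=W\lambda_0-(\lambda_0+a)\bff^\top\z'+a\bff^\top\z^\circ\le W-\bff^\top\z'-W(1-\lambda_0)+2aB<W-\bff^\top\z'.
\]
So $(1,\z')$ is strictly better, which proves (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
\begin{proof}
Let $D$ bound the degree of $\bP$. For $\x\in\B$ and $0\le j\le D$, the matrix $(\bS(\x)^j)^\top\bS(\x)^j$ is the projection onto the summands of $\mathbb V$ of order at most $D-j$. It does not depend on $\x$. Hence the positive definite matrix $(\I-\bS(\x))^\top(\I-\bS(\x))$ agrees on $\B$ with an affine matrix $\bQ_0(\x)$ with integer coefficients. Since $\bS(\x)^\top\mathbf 1=\mathbf 0$, and since different powers of $\bS(\x)$ occupy different blocks, on $\B$ we have
\[
\bQ_0(\x)^{-1}\mathbf 1=\m(\x),\qquad\tr\bQ_0(\x)^{-1}=\sum_{j=0}^D\|\bS(\x)^j\|_F^2=:\tau,
\]
where $\tau$ is a constant integer.

By the first identity, any polynomial $f$ of degree at most $D$ equals $\tr(\mathbf F\bQ_0(\x)^{-1})$ on $\B$, for some symmetric $\mathbf F$. Take an integer $a$ with $a\I\succ\mathbf F$, and write $a\I-\mathbf F=\sum_i\mathbf g_i\mathbf g_i^\top$. We may use exactly $4\dim\mathbb V$ vectors. If $\mathbf F$ is rational, they can be taken rational, by an $LDL^\top$ factorization and the four-square theorem. By the second identity,
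\[
f(\x)=a\tau-\sum_i\mathbf g_i^\top\bQ_0(\x)^{-1}\mathbf g_i\qquad\text{on }\B .
\]
Finally, write $\bP=\sum_{\bu}f_{\bu}\bu\bu^\top$ over $\bu\in\{\e_1,\e_2,\e_1+\e_2\}$, and expand each $f_{\bu}$ in this way. Let $\bQ$ have one diagonal block $\bQ_0$ for each pair $(\bu,i)$. Let $\mathbf B$ stack the corresponding matrices $\mathbf g_i\bu^\top$, and let $\bP_0$ collect the constant terms.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:primal}}\label{app:primal}
\begin{proof}
Let $\Z$ be the optimal dual tensor, and let $(\T,\bm\Gamma)$ be optimal for \eqref{primal}. Let a superscript $i$ index the diagonal blocks. The nuclear norms of the diagonal blocks of a matrix sum to at most its nuclear norm. Therefore
\[
v(\Upsilon)=\la\T,\Z\ra\le\sum_{\x\in\Upsilon}\sum_i\|\bm\Gamma^i(\x)\|_*\|\Z^i(\x)\|_\sigma\le\sum_{\x\in\Upsilon}\|\bm\Gamma(\x)\|_*=v(\Upsilon).
\]
So $\bm\Gamma^i(\x)=\mathbf 0$ whenever $\|\Z^i(\x)\|_\sigma<1$.

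Call a block an $r$-block if it involves $y_r$. By the proof of Theorem~\ref{thm:sim}, the $r$-blocks of $\bL$ are positive definite at the optimal solution for all $\x\in\pm\Upsilon\setminus\{\h_r\}$. By Lemma~\ref{lem:embed}(ii), the corresponding blocks of $\Z(\x)$ have norm less than $1$ for $\x\in\Upsilon\setminus\{\pm\h_r\}$. So the part of $\T$ on the $r$-blocks has the form $\h_r\otimes\mathbf G_r$. The constraint tensor $\A$ of the variable $y_r$ is supported on these blocks, and $\la\A,\T\ra=-1$. Hence $\|\mathbf G_r\|_F\ge1/\|\A\|_F$.

Now take $\z'\in\Pi$ with $y_r=-\rho_r(\h_r)/2$, $c_0=0$ and $\bm\mu_k=\mathbf 0$. By \eqref{eq:mem}, (S1) and (S4), it satisfies the $r$-blocks at $\pm\h_r$. It satisfies the blocks that involve no $y_r$ on the whole sphere. Form $\Z'$ from $\Z_{(1,\z')}$ by replacing each $r$-block $\Z^i_{(1,\z')}$ with $\h_r\otimes\Z^i_{(1,\z')}(\h_r)$. Then $\|\Z'\|_\sigma\le1$. By the form of $\T$ on these blocks, the replacement does not change the inner product with $\T$. Hence
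\[
\|\T\|_*\ge\la\T,\Z'\ra=\la\T,\Z_{(1,\z')}\ra=\bb^\top(1,\z')=v^*+\frac12\sum_r\rho_r(\h_r).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\begin{proof}
We may assume $v_t>v^*$, so that $\x_0,\dots,\x_t$ are defined. Fix $s'<s\le t$ and let $\Z=\Z_{\bm\lambda_s}$. Let $\mathbf a,\mathbf a'$ be a top singular pair of $\Z(\x_s)$. The linear form $\x\mapsto\mathbf a^\top\Z(\x)\mathbf a'$ attains its maximum over $\B$ at $\x_s$, so it equals $\|\Z\|_\sigma\,\x_s^\top\x$. It is at most $1$ at $\x_{s'}\in\Upsilon_s$. Also, $\bm\lambda_s/\|\Z\|_\sigma$ is feasible on the whole sphere, so $v^*\ge v_s/\|\Z\|_\sigma$. Thus
\[
\x_s^\top\x_{s'}\le1/\|\Z\|_\sigma\le v^*/v_s\le v^*/v_t .
\]
The points $\x_0,\dots,\x_t$ therefore have pairwise squared distances at least $2(1-v^*/v_t)$. Comparing the areas of spherical caps shows that two of them are within distance $O(t^{-1/m})$.
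\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
Let $\bm\alpha\in(0,1)^{m-1}$ have entries $\alpha_i=2^{i/m}-1$. For $m=1$ this vector is empty, and all statements about it are to be omitted. The numbers $1,\alpha_1,\dots,\alpha_{m-1}$ form a basis of a real number field of degree $m$. By the theorems of Perron and Liouville \citep[Chapters~II and~V]{Schmidt}, for all integers $\nu\ge1$,
\begin{equation}\label{eq:dio}
\max_i\dist(\nu\alpha_i,\mathbb Z)\gtrsim\nu^{-1/(m-1)},\qquad\min_i\dist(\nu\alpha_i,\mathbb Z)\gtrsim\nu^{-(m-1)}.
\end{equation}

\textbf{Coordinates.} Index the coordinates of $\R^{n_1}$ by $0,\dots,m$. Put
\[
a(\x)=x_1-2(1+x_0),\qquad\bu(\x)=\frac{(x_2,\dots,x_m)}{1+x_0}.
\]
For $\bm\zeta=(2+s,\bu)\in\R^m$, the stereographic point $\x=(1-\|\bm\zeta\|^2,2\bm\zeta)/(1+\|\bm\zeta\|^2)$ satisfies $\bu(\x)=\bu$ and $a(\x)=2s/(1+\|\bm\zeta\|^2)$. Define polynomials in $(\xi,\bu)$ by
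\[
s_0=0,\qquad s_{i+1}=\tfrac12\xi\big(1+(2+s_i)^2+\|\bu\|^2\big).
\]
By induction, $\xi^{i+1}$ divides $s_{i+1}-s_i$. Let $\mathbf X(\xi,\bu)$ be the stereographic point with $s=s_{mK}$. Uniformly for $|\xi|\le1$ and $\bu\in[0,1]^{m-1}$,
\[
a(\mathbf X(\xi,\bu))-\xi=\frac{2(s_{mK}-s_{mK+1})}{1+\|\bm\zeta\|^2}=O(|\xi|^{mK+1}).
\]

\textbf{The orbit.} Fix a small $\xi_0>0$. With braces denoting fractional parts, define
\[
\h^0=\mathbf X(\xi_0,\mathbf 0),\qquad a_t=a(\h^t),\qquad\h^{t+1}=\mathbf X\big(a_t-a_t^{mK},\{(t+1)\bm\alpha\}\big).
\]
Then $a_{t+1}=a_t-a_t^{mK}(1+O(a_t))$. For small $\xi_0$, it follows that $a_t^{1-mK}$ increases in each step by an amount between two positive constants, and
\begin{equation}\label{eq:at}
0<a_t\le\tfrac14,\qquad a_t-a_{t+1}\ge\tfrac12a_t^{mK},\qquad a_t\asymp(t+1)^{-1/(mK-1)}.
\end{equation}
The vectors $\bm\zeta$ of the orbit are bounded and have $s>0$. So $1+x_0\gtrsim1$ and $1\lesssim x_1\le4/5$ on the orbit, and both $a$ and $\bu$ are Lipschitz on it.

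The point $\h^0$ lies in the plane of $\e_0$ and $\e_1$, close to $(-\frac35,\frac45,0,\dots,0)$. Complete it to an orthonormal basis $\Upsilon_0$ with a vector close to $(\frac45,\frac35,0,\dots,0)$ and with $\e_2,\dots,\e_m$. Let $\Upsilon_t=\Upsilon_0\cup\{\h^1,\dots,\h^t\}$. By direct evaluation and the identity $a(-\x)=-4-a(\x)$, for small $\xi_0$ we have
\begin{equation}\label{eq:far}
a(\x)\le-\tfrac12\qquad\forall\,\x\in\pm\Upsilon_t\setminus\{\h^0,\dots,\h^t\}.
\end{equation}
For $t'\le t$ and $\nu=t+1-t'$, the bounds \eqref{eq:dio} and \eqref{eq:at} give
\[
\|\h^{t+1}-\h^{t'}\|\gtrsim\max\{\nu a_t^{mK},\ \nu^{-1/(m-1)}\}\ge a_t^K .
\]
The last step takes the geometric mean with weights $1/m$ and $(m-1)/m$. For $m=1$, the first term alone gives the bound. Together with \eqref{eq:far}, this yields
\begin{equation}\label{eq:sep}
\dist(\h^{t+1},\pm\Upsilon_t)\gtrsim a_t^K .
\end{equation}

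\textbf{The machine.} Take one head, $R=1$, $\x^\sharp=\e_1$ and $\rho=\theta a^{2K}$, where $\theta>0$ is so small that $\rho\le1/2$ on $\B$. The branches are the vectors $\bm\delta\in\{0,1\}^{m-1}$, with the affine scores
\[
q_{\bm\delta}(\x)=(1+x_0)\sum_i\delta_i\big(u_i(\x)+\alpha_i-1\big).
\]
To define the move $\phi_{\bm\delta}(\x)$, take the numerator $(1-\|\bm\zeta\|^2,2\bm\zeta)$ of
\[
\mathbf X\big(a(\x)-a(\x)^{mK},\ \bu(\x)+\bm\alpha-\bm\delta\big).
\]
Multiply it by a power of $1+x_0$ to make it polynomial, and by a small constant to make its norm at most $1$ on $\B$. On the orbit, $\|\phi_{\bm\delta}\|\gtrsim1$. At $\h^t$, the best score has $\delta_i=1$ exactly when $\{t\alpha_i\}+\alpha_i>1$, so its move has direction $\h^{t+1}$.

We check that $\Upsilon_t$ is in state $\h^t$ with this branch. Condition (S4) holds by the bounds on the coordinate $x_1$ of the orbit and of $\Upsilon_0$. By \eqref{eq:Delta} and \eqref{eq:sep}, $\Delta\gtrsim a_t^{2K}$ with a constant independent of $\theta$. So (S3) holds for all $t$ once $\theta$ is small, and we now fix $\theta$.

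By \eqref{eq:dio} and \eqref{eq:at}, there are $c,c'>0$ with the following properties for all $t$. The winning margin of the scores at $\h^t$ and the difference $\rho(\h^t)-\rho(\h^{t+1})$ are both at least $(t+2)^{-c}$, and $\rho(\h^t)\le(t+2)^{-c'}$. For large $p$, this gives (S2), and it gives (S1) at the earlier points of the orbit. At the points in \eqref{eq:far}, the difference $\rho(\x)-\rho(\h^t)$ is at least a positive constant, while $\rho(\x)^{2p}\le4^{-p}$. So (S1) holds there too for large $p$.

\textbf{The run.} By Theorem~\ref{thm:sim}(ii), the run from $\Upsilon_0$ is forced and selects $\pm\h^1,\pm\h^2,\dots$. By Proposition~\ref{prop:primal},
\[
\tfrac12\theta a_t^{2K}\le\|\T_t\|_*-v^*\le v_t-v^*\le\theta a_t^{2K},
\]
and \eqref{eq:at} gives the stated rate. An orthogonal change of coordinates in the first mode turns $\Upsilon_0$ into the standard basis and preserves all norms.

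Finally, suppose that $\T_t$ converges. By Proposition~\ref{prop:primal}, the subtensors $\h^t\otimes\mathbf G^t$ then converge to a nonzero limit, so $\h^t(\h^t)^\top$ converges. Since $x_1\gtrsim1$ on the orbit, $\h^t$ converges, and so does $\bu(\h^t)=\{t\bm\alpha\}$. This is false for $m\ge2$.
\end{proof}

\end{document}
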